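# Exact representation of Gibbs fields and hidden Markov fields by local synchronous fields.

Claude

*Autonomous unpublished manuscript*

**Abstract**

Periodic synchronous fields, introduced by Younes, are equilibrium laws of Markov chains with finite memory which update all sites simultaneously and independently. We consider finite state spaces and potentials without hard constraints. We prove that the Gibbs fields of a bounded local potential on a graph of bounded degree are exactly the marginals of a local synchronous model. Its period depends only on the graph, and its sampler is reversible in time. For stationary potentials of radius $h$ on $\mathbb Z^d$, the model has radius $4h$ and period $O(h^d)$ at every temperature, and for this radius the period is optimal up to a logarithmic factor. On finite graphs, the relaxation time of the sampler is at most a multiple of that of Glauber dynamics, uniformly in the volume. We also prove that, for stationary potentials of finite radius on $\mathbb Z^d$, synchronous fields and hidden Markov fields form the same class.

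Keywords. Gibbs distributions, synchronous distributions, probabilistic cellular automata with memory, reversibility, hidden Markov random fields.

AMS Classification. Primary: 60G60, 60K35. Secondary: 65Y05, 82C20.

## 1 Introduction.

Let $S$ be a finite or countable set of sites and $F$ a finite set of states. A probability on $\Omega=F^S$ is a Gibbs field for the potential $\mathbf u=(u_C)$ if, given the states outside any finite set $\Lambda$, the states in $\Lambda$ have a law proportional to

$$\exp\Big(-\sum_{C\cap\Lambda\ne\emptyset}u_C(x)\Big).$$

We write $\mathcal G(\mathbf u)$ for the set of these fields. All potentials below are real valued, so that no configuration is forbidden, and each site belongs to finitely many $C$ with $u_C\not\equiv0$.

The usual samplers update one site at a time, or one class of non-interacting sites at a time. It is an old problem to know which fields are obtained if all sites apply a local random rule simultaneously. For reversible chains without memory, the answer is a very small class ([Dawson 1975], [Kozlov and Vasilyev 1980]). This class does not contain the planar Ising model, and [Dai Pra et al 2012] use it to sample pair interactions approximately. On the line, product and Markov invariant laws are studied in [Casse and Marckert 2015] and, with memory two, in [Casse and Marcovici 2020].

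[Younes 1996] and [Younes 1998] enlarge the class by allowing a memory of $k-1$ steps, and asking that the law of $k$ consecutive configurations be invariant under circular permutations. The resulting fields are called $k$-periodic synchronous fields. It is proved in [Younes 1996] that every Gibbs field on a finite set is of this kind, with $k=|S|$ and no locality. For a potential of radius $h$ on a lattice, the same paper builds a local model of period $(2h)^d$. That model is identifiable when a coupling parameter is large, but it only approximates the Gibbs field. For arbitrary fields on $\mathbb Z^d$, what is obtained is a density theorem.

Two questions remain. Is a local Gibbs field *exactly* a local synchronous field, with a period which does not grow with the volume? And which fields are local synchronous fields? We answer both.

The answer to the first question is positive, and the period need not grow with the strength of the interaction either. For a stationary potential of radius $h$ on $\mathbb Z^d$, the period $100(4h+1)^d$ suffices, and the phases of the synchronous model correspond one-to-one to those of the potential. A bounded memory therefore removes the obstruction of Dawson, Kozlov and Vasilyev. As for the second question, the synchronous fields defined by stationary potentials of finite radius are the hidden Markov fields, a class studied in [Künsch et al 1995] and mentioned in [Younes 1996] as a different way of representing random fields. These are existence results, and the constants in our construction are too poor for direct numerical use.

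Several ingredients come from earlier work. The device of sharing an interaction between staggered layers is that of [Younes 1996]. Auxiliary variables are used as in [Edwards and Sokal 1988]. Inserting a matrix and its inverse between a variable and a factor is the holographic transformation of [Valiant 2008] and [Al-Bashabsheh and Mao 2011]. The auxiliary field of Section 3.4 is unilateral, in the sense of [Abend et al 1965] and [Goutsias 1991].

Section 2 contains the definitions. In Section 3 we prove the representation theorem, a lower bound on the period, and the estimate of the relaxation time. Section 4 deals with hidden Markov fields.

## 2 Synchronous fields and synchronous potentials.

### 2.1 Definitions.

We write $\mathbb Z_k=\mathbb Z/k\mathbb Z$ and identify $F$ with $\mathbb Z_q$, where $q\ge2$. An element $X=(x_s^l,\ s\in S,\ l\in\mathbb Z_k)$ of $\Omega^k$ has *layers* $x^l\in\Omega$ and *columns* $X_s\in F^{\mathbb Z_k}$. For a Gibbs field $\mu$ on $\Omega^k$, consider the following properties.

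(a) $\mu$ is invariant under the rotation $l\mapsto l+1$ of the layers.

(b) The variables of any one layer are conditionally independent given the other layers.

(c) $\mu$ is invariant under the reflection $l\mapsto-l$.

As in [Younes 1996], $\mathcal D_k$ is the set of Gibbs fields satisfying (a) and (b). The law of $x^0$ under such a field, which we call its marginal, is a *$k$-periodic synchronous field*.

A potential on $\Omega^k$ is called *$k$-synchronous* if each of its terms involves at most one variable of each layer. Its Gibbs fields satisfy (b). A term which depends on a single column is always allowed.

When $S=\mathbb Z^d$, a potential is *stationary* if it is invariant under translations. It has *radius* $h$ if each term involves a set of sites of diameter at most $h$ for the sup norm.

### 2.2 The associated sampler.

Let $\mu\in\mathcal D_k$. By (b), the law of the last layer given the others is a product of positive local kernels,

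$$P(x^0,\dots,x^{k-2};\,\cdot\,)=\bigotimes_{s\in S}P_s(x^0,\dots,x^{k-2};\,\cdot\,).\tag{1}$$

A Markov chain of order $k-1$ with a transition of this form is called a *synchronous chain*. It is a probabilistic cellular automaton with memory and positive rates. By (a), it has a stationary version in which any $k$ consecutive configurations have law $\mu$.

The time reversal of a stationary chain of order $k-1$ is again such a chain, and it is determined by the law of $k$ consecutive terms. Hence the stationary version is reversible when (c) holds.

Note also that $k$ steps of the chain amount to resampling the $k$ layers in turn, each given the others. We denote by $\Pi$ the corresponding Markov operator on $L^2(\mu)$.

## 3 Exact representation of Gibbs fields.

### 3.1 Statement of the results.

Let $S$ be the vertex set of a graph. Denote by $N(s)$ and $B(s)$ the closed balls of radius 1 and 2 around $s$. We fix a colouring $\ell:S\to\mathbb Z_r$ which is one-to-one on each $B(s)$, so that $|B(s)|\le r$. If the degrees are at most $\Delta$, a greedy colouring gives $r=\Delta^4+1$.

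**Theorem 1** *Let $\mathbf u$ be a potential carried by the cliques of the graph, such that $\sum_{C\ni s}(\max u_C-\min u_C)\le M<\infty$ for all $s$. Let $k=100\,r$. There is a $k$-synchronous potential $\tilde{\mathbf u}$, each term of which involves only the columns of one ball $B(s)$, such that:*

1. *every $\mu\in\mathcal G(\tilde{\mathbf u})$ satisfies (a), (b) and (c);*
2. *the map sending $\mu$ to its marginal is a bijection from $\mathcal G(\tilde{\mathbf u})$ onto $\mathcal G(\mathbf u)$.*

The period depends neither on $M$ nor on $q$. No uniqueness or mixing is assumed.

**Corollary 1** *Let $\mathbf u$ be a stationary potential of radius $h\ge1$ on $\mathbb Z^d$. Conclusions 1 and 2 hold with $k=100(4h+1)^d$ and a stationary $k$-synchronous potential $\tilde{\mathbf u}$ of radius $4h$.*

Recall that a potential is normalized if $u_C(x)=0$ whenever $x_s=0$ for some $s\in C$, and that a Gibbs field determines its normalized potential ([Georgii 1988], Chapter 2). Corollary 1 thus gives a synchronous parametrization of fixed period which is identifiable on the whole space of normalized stationary potentials of radius $h$.

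The next result shows that, for radius $4h$, the period must be at least of order $h^d/\log h$.

**Proposition 1** *Assume that every stationary potential of radius $h$ on $\mathbb Z^d$ has a Gibbs field which is the marginal of some $\mu\in\mathcal D_k$ associated with a stationary potential of radius $R$. Then*

$$k\ge\frac{(h+1)^d-1}{1+d\log_q(R+1)}.$$

For finite $S$, let $\pi$ be the Gibbs field of $\mathbf u$. Let $\tau$ be the smallest constant such that, for all $g$,

$$\operatorname{var}_\pi(g)\le\tau\sum_sE_\pi\operatorname{var}_\pi(g\mid x_t,\ t\ne s).\tag{2}$$

This is the relaxation time of the Glauber dynamics in which each site is updated at rate one. Functions of one site show that $\tau\ge1$.

**Theorem 2** *If $S$ is finite, the potential of Theorem 1 can be chosen so that*

$$\|\Pi\varphi\|_{L^2(\mu)}\le(1-c/\tau)\,\|\varphi\|_{L^2(\mu)}$$

*for all $\varphi$ with mean zero, where $c>0$ depends only on $q$, $r$ and $M$.*

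The idea of the construction is as follows. A column can store hidden variables in a form which survives rotations (Section 3.3). In a column of bounded length this makes the letters nearly uniform, so that at low temperature such columns must be rare. We therefore select a sparse random set of sites whose states have almost no influence (Section 3.4), and keep all other columns constant. The columns interact through staggered layers. The errors which this causes at the selected sites are cancelled exactly by the variables stored there (Section 3.5).

### 3.2 Extensions of a Gibbs model.

It is convenient to use a multiplicative notation. A *system* $W$ is a formal product of nonnegative factors in countably many variables, each taking finitely many values. Each factor involves finitely many variables, and each variable enters finitely many factors.

A Gibbs field of $W$ is a probability under which no factor vanishes, and under which any finite set of variables has a conditional law proportional to the product of the factors involving it. These are the DLR equations, and $\mathcal G(W)$ is the set of their solutions. Local regrouping of factors does not change $\mathcal G(W)$. A positive system is the same thing as a potential, and it is then enough to check the equations at single sites ([Georgii 1988], Theorem 1.33).

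**Lemma 1** *Let $W$ be a system in variables $\xi$. Let $W'=W\prod_j\kappa_j(\zeta_j\mid\xi)$ be a system with additional variables $\zeta_j$, where the $\kappa_j$ are probability kernels. The Gibbs fields of $W'$ are exactly the measures $\gamma(d\xi)\bigotimes_j\kappa_j(d\zeta_j\mid\xi)$ with $\gamma\in\mathcal G(W)$.*

Proof. Let $\Lambda$ be a finite set of $\xi$-variables, and $W_\Lambda$ the product of the factors of $W$ involving it. Let $J$ be any finite set containing all $j$ for which $\kappa_j$ involves $\xi_\Lambda$. The DLR equation of $W'$ says that $(\xi_\Lambda,\zeta_J)$ has a conditional law proportional to $W_\Lambda\prod_{j\in J}\kappa_j$.

If it holds, summing over $\zeta_J$ gives the DLR equation of $W$ in $\Lambda$, and the case $\Lambda=\emptyset$ gives the law of $\zeta$ given $\xi$. Conversely, it holds for the measures of the statement, because $\zeta_{J^c}$ is independent of $(\xi_\Lambda,\zeta_J)$ given $\xi_{\Lambda^c}$. Every finite set of variables is contained in such a pair $(\Lambda,J)$. □

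We call *extension* of $W$ a system obtained from $W$ by finitely many operations of this kind. Its Gibbs fields are in bijection with those of $W$, by projection.

### 3.3 Coding of hidden variables in the columns.

Let $H$ be a finite set with an involution $\iota$. A *code* is a map $\chi:F^{\mathbb Z_L}\to H$ which is invariant under rotations, and such that reflecting a word applies $\iota$ to its image. The *type* of a word is the empirical law of its letters. For $\eta\in H$, let $\mathcal P_\eta$ be the interior of the convex hull of the types of the words in $\chi^{-1}(\eta)$. The interior is taken in the affine space $\{p:\sum_ap(a)=1\}$.

For $p\in\mathcal P_\eta$, there is a rotation invariant law $Q_{\eta,p}$, with support exactly $\chi^{-1}(\eta)$, under which each letter has law $p$. To build it, put a small mass uniformly on $\chi^{-1}(\eta)$. Distribute the remaining mass so that the mean type is $p$, and average over rotations. The small mass can be bounded below when $p$ stays in a compact subset of $\mathcal P_\eta$. By averaging $Q_{\eta,p}$ with the reflection of $Q_{\iota\eta,p}$, we also arrange that these two laws are reflections of each other. We fix such a choice.

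**Lemma 2** *Let $\eta_a$, $a\in F$, be fixed points of $\iota$. Assume that $|H|\le q^n$ and $\delta=(n+4)/L<1/2$. There is a code with $\chi(a,\dots,a)=\eta_a$ for which every $\mathcal P_\eta$ contains the uniform law, and also all laws $p$ with $\min p>2\delta$.*

Proof. Choose distinct words $v_\eta\in F^n$, and consider the circular word

$$w_\eta=1\,1\,v_\eta\,0\,1\,0\cdots0$$

of length $L$. Let $w_\eta+a$ be obtained by adding $a$ to each letter. This word has exactly one maximal run longer than $L/2$, which consists of letters $a$. The run is followed by $a+1,a+1$, whereas in the reflected word it is followed by $a+1,a$. So the words $w_\eta+a$ and their reflections are all distinct up to rotation.

Send the rotations of $w_\eta+a$ to $\eta$ and their reflections to $\iota\eta$. Send the constant word $a$ to $\eta_a$, and the remaining words to $\eta_0$. This defines a code.

The types of the words $w_\eta+a$, $a\in F$, are the rows of a matrix $(1-\delta)I+\delta D$ with $D$ doubly stochastic. This matrix is invertible, so its rows span a simplex with nonempty interior. The barycentre of the simplex is the uniform law.

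Finally let $\min p>2\delta$, which forces $\delta<1/4$. The barycentric coordinates $\alpha$ of $p$ satisfy $\|\alpha\|_1\le(1-2\delta)^{-1}\le2$. Therefore $(1-\delta)\alpha=p-\delta\alpha D$ is positive. □

Now let $G$ be a finite set and $f:G\to F$ a map. Let $w$ be a positive function on $G$, and $W$ a positive system in variables $z\in G^S$. We write $wW$ for the system $W\prod_sw(z_s)$.

A *split model of order $r$* for $W$ has two finite alphabets $\mathcal U,\mathcal V$, and two words $U_s\in\mathcal U^{\mathbb Z_r}$, $V_s\in\mathcal V^{\mathbb Z_r}$ at each site. It consists of nonnegative factors $\kappa_s(z_s,U_s,V_s)$ and of a positive system $\Psi$ in the words alone, subject to three conditions.

(S1) For each $c\in\mathbb Z_r$, a factor of $\Psi$ involves $U_s(c)$ for at most one site $s$, and $V_t(c)$ for at most one site $t$.

(S2) The simultaneous rotation of all words preserves each $\kappa_s$ and permutes the factors of $\Psi$.

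(S3) $\Psi\prod_s\kappa_s$ is an extension of $W^{1/4}$.

We take four copies of the words, indexed by $(j,\sigma)\in\{0,1\}\times\{-1,1\}$, and interleave them. Let $H=(\mathcal U\times\mathcal V)^{\{-1,1\}}$, and let $\iota$ exchange the two components. The four copies at $s$ form one word $Y_s\in H^{\mathbb Z_{2r}}$ as follows. Copy $(j,\sigma)$ uses the component $\sigma$, with $U_s(c)$ in position $\sigma(2c+j)$ and $V_s(c)$ in position $\sigma(2c+j+1)$. The two transformations

$$Y(\cdot)\mapsto Y(\cdot+1),\qquad Y(\cdot)\mapsto\iota Y(-\,\cdot)\tag{3}$$

permute the copies, up to rotations of the kind allowed in (S2).

Denote by $\kappa_s^{(4)}(z,Y)$ and $\Psi^{(4)}$ the products over the four copies. Set

$$T_s(a,Y)=\sum_{z\in f^{-1}(a)}w(z)\kappa_s^{(4)}(z,Y),\qquad Z_s(Y)=\sum_aT_s(a,Y),\qquad p_{s,Y}=\frac{T_s(\cdot,Y)}{Z_s(Y)}.$$

These quantities are invariant under (3).

**Proposition 2** *Assume that $T_s>0$ for all $s$. Assume also that there is a code of length $L$ such that $p_{s,Y}\in\mathcal P_{Y(l)}$ for all $s$, $Y$ and $l$. Then there is a $2rL$-synchronous potential whose Gibbs fields satisfy (a), (b), (c) and are in bijection with $\mathcal G(wW)$. Under this bijection, $x^0$ has the law of $(f(z_s))_{s\in S}$. Each term of the potential involves either one site, or the sites of one factor of $\Psi$.*

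Proof. A column $X_s$ of length $2rL$ splits into the $2r$ circular words $(x_s^{l+2ri})_{i\in\mathbb Z_L}$, $l\in\mathbb Z_{2r}$. Applying $\chi$ to each of them gives a word $\chi(X_s)\in H^{\mathbb Z_{2r}}$. Rotation and reflection of the column act on $\chi(X_s)$ by (3).

Let $Q_{s,Y}$ be the law of a column whose $2r$ words are independent, with laws $Q_{Y(l),p_{s,Y}}$. Its support is $\{X_s:\chi(X_s)=Y\}$, and each of its letters has law $p_{s,Y}$. Consider the positive system

$$\Psi^{(4)}(Y)\prod_s\rho_s(X_s),\qquad\text{where } Y_s=\chi(X_s),\quad\rho_s(X_s)=Z_s(Y_s)\,Q_{s,Y_s}(X_s).\tag{4}$$

Within one copy, the letters of $U$ and those of $V$ occupy positions of opposite parity. By (S1), a factor of $\Psi^{(4)}$ therefore reads each position $l$ at one site at most. So (4) is a synchronous potential.

By (S3), the system

$$\Psi^{(4)}(Y)\prod_sw(z_s)\kappa_s^{(4)}(z_s,Y_s)\tag{5}$$

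is an extension of $wW$. Extend it again, by drawing $X_s$ from $Q_{s,Y_s}$ conditioned on $x_s^0=f(z_s)$. The factor at site $s$ becomes

$$Z_s(Y_s)\cdot Q_{s,Y_s}(X_s)\cdot\frac{\mathbf 1_{f(z_s)=x_s^0}\,w(z_s)\,\kappa_s^{(4)}(z_s,Y_s)}{T_s(x_s^0,Y_s)}.\tag{6}$$

The fraction is a probability in $z_s$, and $Q_{s,Y_s}(X_s)$ vanishes unless $Y_s=\chi(X_s)$. The resulting system is thus an extension of (4) as well. Lemma 1 gives the bijection, and $x_s^0=f(z_s)$ almost surely.

The transformations (3), applied at all sites, preserve the system (5) and fix $z$. A Gibbs field of (5) is determined by the law of $z$, so it is invariant under them. By (6) and Lemma 1, the law of $X$ given $Y$ is $\bigotimes_sQ_{s,Y_s}$, and this kernel commutes with rotation and reflection. This proves (a) and (c). □

### 3.4 Erasure of a sparse set of sites.

We return to the setting of Theorem 1. Adding constants, we assume that $\min u_C=0$ for all $C$. We fix a total order on $S$.

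Let $G=F\times\{0,1\}$, write $z_s=(x_s,e_s)$, and put $f(z_s)=x_s$. A site is *erased* if $e_s=1$. We identify $a\in F$ with $(a,0)\in G$. For $0<\varepsilon\le e^{-M}/2$, let

$$\varepsilon_t(z)=\varepsilon\exp\Big(\sum u_C(x)\Big),$$

where the sum is over the cliques $C\ni t$ which contain no erased site smaller than $t$. This number lies in $[\varepsilon,\varepsilon e^M]$. It depends only on $x_{N(t)}$ and on the $e_s$ with $s\in N(t)$, $s<t$. Consider the system

$$\prod_Ce^{-u_C(x)}\prod_t\varepsilon_t(z)^{e_t}\,(1-\varepsilon_t(z))^{1-e_t}.\tag{7}$$

If a clique contains erased sites, its factor is cancelled by the smallest of them. Hence (7) is the system $wW$, with $w(z_s)=\varepsilon^{e_s}$, $W=\prod_t\Phi_t$ and

$$\Phi_t(z)=(1-\varepsilon_t(z))^{1-e_t}\exp\Big(-\sum_{C:\ \min C=t,\ e_C\equiv0}u_C(x)\Big).$$

The factor $\Phi_t$ depends only on $z_{N(t)}$. Write $z\sim z'$ if $z$ and $z'$ have the same erased sites and agree at all other sites. Then

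$$e^{-M}/2\le\Phi_t\le1,\qquad\Phi_t(z)/\Phi_t(z')=1+O(\varepsilon)\ \text{ if }z\sim z'.\tag{8}$$

Here and below, the constants in $O(\cdot)$ depend only on $q$, $r$ and $M$.

**Lemma 3** *If $\varepsilon$ is small enough, in terms of $r$ and $M$, the projection $z\mapsto x$ induces a bijection from $\mathcal G(wW)$ onto $\mathcal G(\mathbf u)$.*

Proof. Fix $x$ and regard (7) as a system in $e$. The variable $e_s$ interacts only with $e_{B(s)}$. By (8), its conditional probability of being 1 is at most $\varepsilon(2e^M)^r$. For small $\varepsilon$, the uniqueness theorem of [Dobrushin 1968] shows that this system has a single Gibbs field $P(\cdot\mid x)$.

For finite $\Lambda$, let

$$P_\Lambda(e\mid x)=\prod_{t\in\Lambda}\varepsilon_t^{e_t}(1-\varepsilon_t)^{1-e_t},\qquad e\equiv0\text{ outside }\Lambda.$$

Summing over the sites in decreasing order shows that this is a probability. It satisfies the DLR equation at every $s$ with $B(s)\subset\Lambda$. It therefore converges to $P(\cdot\mid x)$ as $\Lambda$ increases to $S$.

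Let $\pi\in\mathcal G(\mathbf u)$. By Lemma 1, $\pi(dx)P_\Lambda(de\mid x)$ satisfies the DLR equation of (7) at every $s$ with $B(s)\subset\Lambda$. Its limit $\pi(dx)P(de\mid x)$ thus belongs to $\mathcal G(wW)$.

Conversely, let $\gamma\in\mathcal G(wW)$, and let $\pi$ be the law of $x$ under $\gamma$. By uniqueness, $\gamma=\pi(dx)P(de\mid x)$. It remains to show that $\pi\in\mathcal G(\mathbf u)$. Fix $s$, and put

$$A=\{e\equiv0\text{ on }B(s)\},\qquad D(x)=\prod_{t\in N(s)}(1-\varepsilon_t(x,0)).$$

If $\Lambda\supset B(s)$ and $e\in A$, then $D(x)$ is the only part of $P_\Lambda(e\mid x)$ which involves $x_s$. So the positive ratio $P(A\mid x)/D(x)$ does not depend on $x_s$.

Now consider the law of $x_s$ given $A$ and $(x_t)_{t\ne s}$. By the DLR equation for $\gamma$, it is proportional to $D(x)\exp(-\sum_{C\ni s}u_C(x))$. By Bayes' formula, it is proportional to $P(A\mid x)\,\pi(x_s\mid x_t,\ t\ne s)$. Comparing the two expressions gives the DLR equation of $\mathbf u$ at $s$. □

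### 3.5 Proofs of Theorem 1 and Corollary 1.

We build a split model of order $r$ for $W=\prod_t\Phi_t$, and apply Proposition 2. There are three parameters. The first one, $\lambda\in(0,1)$, is fixed in Step 4 in terms of $q$ and $r$ alone. The others satisfy $0<\varepsilon\le\theta$ and are small.

**Step 1: correction terms.** For $z\in G^{B(s)}$ and $y\in F^{B(s)}$, define

$$g_{s,z}(y)=\prod_{t\in N(s)}\left[\frac{\Phi_t(z_{\le s}\,y_{>s})}{\Phi_t(z_{<s}\,y_{\ge s})}\right]^{1/(4r)}.\tag{9}$$

Here $z_{\le s}\,y_{>s}$ is the configuration equal to $z$ at sites $\le s$ and to $y$ at the others, and similarly for the denominator. Let $I_s=G^{B(s)}\cup\{*\}$ and $g_{s,*}\equiv1$. We drop the index $s$ until the end of this step.

By (8), the functions $g_i$, $i\in I$, lie between two positive constants. Moreover, $g_i/g_o=1+O(\varepsilon)$ if $i,o\in G^{B(s)}$ and $i\sim o$.

We use two stochastic matrices on $G$. The first one satisfies $K_1((a,0),(a,0))=1$ and

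$$K_1((a,1),(a',0))=\frac\theta q,\qquad K_1((a,1),(a',1))=(1-\theta)\Big(\lambda\mathbf 1_{a=a'}+\frac{1-\lambda}q\Big).$$

The second one is $K_2(z,z')=(1-\theta)\mathbf 1_{z=z'}+\theta/(2q)$. Let $\mathbf K=(K_1K_2)^{\otimes B(s)}$.

When $\theta=0$, the matrix $\mathbf K$ is invertible and block diagonal for the relation $\sim$. For small $\theta$ and $o\in G^{B(s)}$, we may therefore put

$$b(o,i)=\frac{\mathbf K^{-1}(o,i)}{1-\theta}\quad(i\ne*),\qquad b(o,*)=-\frac\theta{1-\theta}.$$

We have $\sum_ib(o,i)=1$ and $b(o,i)=O(1)$. Unless $i\sim o$, we have $b(o,i)=O(\theta)$.

The coefficients $b(o,i)$ may be negative, and we now rewrite them with positive weights. Let

$$m(o,i)=\varepsilon+2\max_y\Big|\frac{g_i(y)}{g_o(y)}-1\Big|,\qquad g_{o,i}^{\pm}=g_o\pm\frac{g_i-g_o}{m(o,i)}.$$

Both functions $g^\pm_{o,i}$ lie between $g_o/2$ and $3g_o/2$. With $m=m(o,i)$, we have

$$g_o=\tfrac12g^+_{o,i}+\tfrac12g^-_{o,i},\qquad g_i=\tfrac{1+m}2g^+_{o,i}+\tfrac{1-m}2g^-_{o,i}.\tag{10}$$

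For a word of signs $\beta\in\{-1,1\}^{\mathbb Z_r}$, set

$$\alpha(o,i,\beta)=2^{-r}\Big[\frac1{|I|}+b(o,i)\Big(\prod_c\big(1+\beta(c)m(o,i)\big)-1\Big)\Big].$$

If $i\sim o$, then $m=O(\varepsilon)$ and $b=O(1)$. Otherwise $m=O(1)$ and $b=O(\theta)$. For small $\theta$, it follows that $1/2\le2^r|I|\,\alpha\le2$, uniformly in $s$.

Expanding the products by means of (10), we get, for any configurations $y^c$, $c\in\mathbb Z_r$,

$$\begin{aligned}\sum_{i,\beta}\alpha(o,i,\beta)\prod_cg_{o,i}^{\beta(c)}(y^c)&=\prod_cg_o(y^c)+\sum_ib(o,i)\Big(\prod_cg_i(y^c)-\prod_cg_o(y^c)\Big)\\&=\sum_ib(o,i)\prod_cg_i(y^c).\end{aligned}\tag{11}$$

The superscript $\beta(c)$ selects one of the two functions $g^\pm_{o,i}$.

**Step 2: the split model.** Site $s$ carries the following variables:

- letters $y_s(c)\in F$ and signs $\beta_s(c)$, for $c\in\mathbb Z_r$;
- a message $v_{st}\in G$ for each $t\in B(s)$;
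- a register $\omega_s$, which is either "off" or a pair $(o,i)\in G^{B(s)}\times I_s$.

If $z_s=(a,0)$, the factor $\kappa_s$ is the indicator of the state in which $y_s\equiv a$, $\beta_s\equiv1$, all messages equal $(a,0)$, and the register is off. If $s$ is erased,

$$\kappa_s=q^{-r}\prod_{t\in B(s)}K_1(z_s,v_{st})\times\begin{cases}\theta\,2^{-r}&\text{if }\omega_s\text{ is off,}\\(1-\theta)\,\alpha_s(o,i,\beta_s)&\text{if }\omega_s=(o,i).\end{cases}\tag{12}$$

For $c\in\mathbb Z_r$, let $y^c\in\Omega$ be the staggered configuration $y^c_t=y_t(c+\ell(t))$. The system $\Psi$ has three kinds of factors:

(F1) $\Phi_t(y^c)^{1/(4r)}$, for all $t$ and $c$;

(F2) $K_2(v_{ts},o_t)$, for all $s$ and all $t\in B(s)$;

(F3) $g_{s,o,i}^{\beta_s(c+\ell(s))}(y^c)$, for all $s$ and $c$.

In (F2) and (F3), $(o,i)$ is the value of $\omega_s$. These two factors are equal to 1 when $\omega_s$ is off.

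We still have to pack the variables into words. An alphabet with $n$ letters gives at least $n^r/r$ rotation classes of words of length $r$, and $2^r\ge2r$. The messages of $s$ take together at most $(2q)^r$ values. They can thus be read, through a rotation invariant surjection, from a word on $4q$ letters. The register takes at most $2(2q)^{2r}$ values, and is read in the same way from a word on $8q^2$ letters.

We choose these surjections so that the values used when $z_s=(a,0)$ are represented by fixed constant words, the same at all sites. When $s$ is not erased, only these words are given weight. When $s$ is erased, the weight (12) is shared equally among all words representing the given values.

Let $V_s$ consist of $y_s$ and the message word, and let $U_s$ consist of $\beta_s$ and the register word. Then $|\mathcal V|=4q^2$ and $|\mathcal U|=16q^2$.

**Step 3: conditions (S1)–(S3).** The factors (F1) and (F3) read $V_t$ only in position $c+\ell(t)$, and $\ell$ is one-to-one on the sites involved. In addition, (F3) reads the single word $U_s$. The factor (F2) reads only $U_s$ and $V_t$. This gives (S1). Condition (S2) holds because $\alpha$ is symmetric in the signs, and because messages and registers are rotation invariant.

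For (S3) we may disregard the packing, which is itself an extension. Fix $z$ and the letters $y$, with $y_s\equiv x_s$ at the sites which are not erased. The other variables fall into the groups

$$\big(\omega_s,\ \beta_s,\ (v_{ts})_{t\in B(s)}\big),\qquad s\in S.$$

Once each $\kappa_s$ is written as a product, no factor links two groups. Let $J_s$ be the total weight of the group of $s$, the factors $q^{-r}$ being left aside. We claim that

$$J_s=\prod_cg_{s,z}(y^c).\tag{13}$$

If $s$ is not erased, its register is off and $J_s=1$. The right-hand side is also 1, by (9), since $y^c_s=z_s$. If $s$ is erased, we sum over the incoming messages and use (11):

$$J_s=\theta+(1-\theta)\sum_o\mathbf K(z_{B(s)},o)\sum_ib(o,i)\prod_cg_{s,i}(y^c)=\theta+\prod_cg_{s,z}(y^c)-\theta.$$

This proves (13).

For fixed $t$ and $c$, the ratios in (9) telescope as $s$ runs through $N(t)$. Their product is $\Phi_t(z)/\Phi_t(y^c)$. Hence, after local regrouping,

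$$\prod_{t,c}\Phi_t(y^c)^{1/(4r)}\prod_sJ_s=\prod_t\Phi_t(z)^{1/4}.$$

So $\Psi\prod_s\kappa_s$ is obtained from $W^{1/4}$ in two operations. First draw $y_s$, uniformly if $s$ is erased and constant equal to $x_s$ otherwise. Then draw each group according to its weight divided by $J_s$. This is (S3).

**Step 4: the code.** We have $|H|=2^{12}q^8\le q^{20}$. For $z_s=(a,0)$, the factor $\kappa_s^{(4)}$ is the indicator of a constant word $Y^a$, whose letter $\eta_a$ is fixed by $\iota$. Take the code of Lemma 2 with $n=20$ and $L=50$.

By (12),

$$T_s(a,Y)=\mathbf 1_{Y=Y^a}+\varepsilon\,R_s(Y)\prod_vK_1((a,1),v),\tag{14}$$

where $R_s(Y)>0$ does not depend on $a$, and $v$ runs over the at most $4r$ messages contained in $Y$. In particular $T_s>0$.

Once normalized in $a$, the second term of (14) belongs to the compact set $\mathcal N$ of laws $p$ such that

$$\frac{\max p}{\min p}\le\Big(1+\frac{q\lambda}{1-\lambda}\Big)^{4r}.$$

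The sets $\mathcal P_\eta$ are open and contain the uniform law. We fix $\lambda$ so small that they all contain $\mathcal N$.

If $Y$ is none of the $Y^a$, then $p_{s,Y}\in\mathcal N$. If $Y=Y^a$, then $p_{s,Y}$ is a strict convex combination of a point of $\mathcal N$ and of the Dirac mass at $a$. The latter is the type of the constant word $a$, which lies in $\chi^{-1}(\eta_a)$. Hence $p_{s,Y}\in\mathcal P_{\eta_a}$.

Proposition 2 therefore applies with $2rL=100r$. Together with Lemma 3, it proves Theorem 1. □

**Proof of Corollary 1.** Join two sites when their sup distance is at most $h$, so that $B(s)$ is a cube of side $4h+1$. Take $r=(4h+1)^d$ and

$$\ell(s)=\sum_{i=1}^d(4h+1)^{i-1}s_i\pmod r.$$

This map is one-to-one on every such cube. Use the lexicographic order, and the same packing at all sites. Since $\ell$ is a homomorphism, a translation only shifts the index $c$ in (F1) and (F3). The system (4) is then stationary. □

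### 3.6 Proof of Proposition 1.

We compare dimensions. The subsets of $\{0,\dots,h\}^d$ which contain the origin are not translates of each other. Hence the normalized stationary potentials of radius $h$ form a space of dimension at least $q^{(h+1)^d-1}$.

Let $\mu$ be as in the statement, and let $\tilde{\mathbf u}$ be its normalized potential in the variables $x_s^l$. By (b), no term of $\tilde{\mathbf u}$ contains two variables of the same layer. Up to translation, each term lies above $\{0,\dots,R\}^d$. Thus $\tilde{\mathbf u}$ belongs to a space of dimension at most

$$\big(1+(q-1)(R+1)^d\big)^k\le\big(q(R+1)^d\big)^k.$$

For a cube $\Lambda$, let $U_\Lambda=\sum_{C\subset\Lambda}u_C$. Put

$$\|\mathbf u\|_*=\limsup_\Lambda\frac{\max U_\Lambda-\min U_\Lambda}{|\Lambda|}.$$

This is a norm on normalized stationary potentials of radius $h$. Indeed, if $\mathbf u\ne0$, some finite perturbation of the zero configuration has nonzero energy, and it can be repeated along a sparse sublattice.

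If the marginal of $\mu$ belongs to $\mathcal G(\mathbf u)$, the DLR equations give, uniformly in $x_\Lambda$,

$$U_\Lambda(x_\Lambda)=-\log\sum_{X_\Lambda:\ x^0_\Lambda=x_\Lambda}e^{-\tilde U_\Lambda(X_\Lambda)}+c_\Lambda+o(|\Lambda|),$$

where $c_\Lambda$ is a constant. For two such pairs of potentials, it follows that $\|\mathbf u-\mathbf u'\|_*\le C\|\tilde{\mathbf u}-\tilde{\mathbf u}'\|$. So $\mathbf u$ is a Lipschitz function of $\tilde{\mathbf u}$, on the set where it is defined. This function is onto by assumption, and Lipschitz maps do not increase Hausdorff dimension. Therefore $(q(R+1)^d)^k\ge q^{(h+1)^d-1}$. □

### 3.7 Proof of Theorem 2.

We use two known inequalities.

(W) ([Wu 2006].) If the Dobrushin matrix of a field on a finite product space has row sums at most $1/2$, then the field satisfies (2) with constant 2.

(D) (Detectability lemma of [Aharonov et al 2009], in the form of [Anshu et al 2016], Lemma 2 and Corollary 3.) Let $\Pi_i$ be finitely many orthogonal projections, each commuting with all but at most $n$ of the others. Assume that $\sum_i(1-\Pi_i)\ge\gamma$ on the orthogonal complement of their common fixed space. Then their product, in any order, has norm at most $(1+\gamma/n^2)^{-1/2}$ on this complement.

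Fix $\theta$ as in Section 3.5. The factors of $\Psi$ then lie between two positive constants which do not depend on $\varepsilon$. By (14), we have $Z_s(Y^a)=1+O(\varepsilon)$ and $p_{s,Y^a}(a)=1-O(\varepsilon)$, whereas $Z_s(Y)=O(\varepsilon)$ for all other $Y$. So $\rho_s$ gives weight $1+O(\varepsilon)$ to each constant column, and total weight $O(\varepsilon)$ to the other columns.

It follows that, given $x^0=x$ and all columns but one, the remaining column is constant with probability $1-O(\varepsilon)$. A column interacts only with the columns at distance at most 4, and there are at most $r^2$ of them. Let $A_s$ be the event that all columns at distance at most 4 from $s$ are constant. We fix $\varepsilon$ so small that, for every $x$, (W) applies to the columns given $x^0=x$, and $\mu(A_s\mid x)\ge1/2$.

Let $\operatorname{osc}_s\varphi$ be the oscillation of $\varphi$ in the column $X_s$, the other columns being fixed. Put $\mathcal E=\sum_sE(\operatorname{osc}_s\varphi)^2$. By (W),

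$$\operatorname{var}(\varphi\mid x)\le2\sum_sE\big[(\operatorname{osc}_s\varphi)^2\mid x\big].\tag{15}$$

Define

$$g(x)=E(\varphi\mid x),\qquad g_s(x)=E(\varphi\mid x,A_s),\qquad c_s=\operatorname{cov}(\varphi,\mathbf 1_{A_s}\mid x).$$

For fixed $x$, inequality (15) shows that $\sum_sc_s\mathbf 1_{A_s}$ has conditional variance at most $2r^4\sum_sc_s^2$. Its conditional covariance with $\varphi$ is $\sum_sc_s^2$. The Cauchy–Schwarz inequality gives $\sum_sc_s^2\le2r^4\operatorname{var}(\varphi\mid x)$. Since $|g_s-g|\le2|c_s|$, we obtain

$$\sum_sE(g_s-g)^2\le16r^4\mathcal E.\tag{16}$$

Let $x$ and $x'$ differ only at $s$. The columns other than $X_s$ have the same law given $(x,A_s)$ and given $(x',A_s)$. Hence

$$|g_s(x)-g_s(x')|^2\le2E\big[(\operatorname{osc}_s\varphi)^2\mid x\big].\tag{17}$$

We apply (2) to $g$, writing $g=g_s+(g-g_s)$ in the term of index $s$. By (16) and (17), $\operatorname{var}_\pi(g)\le\tau(4+32r^4)\mathcal E$. Adding the mean of (15) gives $\operatorname{var}_\mu(\varphi)\le C\tau\mathcal E$.

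Now that $\varepsilon$ is fixed, the $Z_s(Y)$ are bounded below, and the laws $p_{s,Y}$ stay in compact subsets of the $\mathcal P_{Y(l)}$. So the conditional probabilities of a column given the others are bounded below in terms of $q$, $r$ and $M$. Let $\Pi_{s,l}$ be the conditional expectation given all variables but $x_s^l$. Changing a column one letter at a time, we get $\mathcal E\le C'\sum_{s,l}\|\varphi-\Pi_{s,l}\varphi\|^2$.

Thus $\sum_{s,l}(1-\Pi_{s,l})\ge1/(CC'\tau)$ on functions with mean zero. Each $\Pi_{s,l}$ commutes with all but at most $kr^2$ of the others. By (b), $\Pi$ is their product, taken layer by layer. Since $\tau\ge1$, the theorem follows from (D). □

## 4 Case of hidden Markov fields.

From now on, $S=\mathbb Z^d$. A probability $\nu$ on $\Omega$ is a *hidden Markov field* if it is the law of $(f(z_s))_{s\in S}$, where $f$ maps a finite set $G$ onto $F$, and $z$ is a Gibbs field on $G^S$ for a stationary potential of finite radius. This includes Gibbs fields observed through independent positive noise. The field itself is not required to be translation invariant.

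**Theorem 3** *For a probability $\nu$ on $F^{\mathbb Z^d}$, the following statements are equivalent.*

*(i) $\nu$ is a hidden Markov field.*

*(ii) For every sufficiently large even $k$, $\nu$ is the marginal of a Gibbs field satisfying (a), (b), (c), associated with a stationary nearest neighbour $k$-synchronous potential.*

*(iii) For some $k$, $\nu$ is the marginal of an element of $\mathcal D_k$ associated with a stationary potential of finite radius.*

*(iv) $\nu$ is the law at one instant of a synchronous chain of finite order, stationary and reversible in time, whose kernels are positive, local and translation invariant.*

In particular, the spatial range of a synchronous model can always be traded for a longer period. It also follows that a nearest neighbour synchronous field need not be Gibbsian. An example is the low temperature Ising model in dimension $d\ge2$, observed through sufficiently strong symmetric noise ([van Enter et al 2002]).

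**Proof of Theorem 3.** Clearly (ii) implies (iii), and it implies (iv) by Section 2.2. To see that (iii) implies (i), take the columns as hidden variables. Two implications remain.

*(i) implies (ii).* We first reduce to nearest neighbour interactions, without introducing hard constraints. Write the hidden system as $\prod_s\phi(z_{s+D})$, with $D$ finite and $\phi>0$. For each $t\in D$, choose a nearest neighbour path from $t$ to 0, and let $n_t$ be its length. Put

$$K(z,z')=(1-\theta)\mathbf 1_{z=z'}+\theta/|G|,\qquad\psi=\Big(\bigotimes_{t\in D}K^{-n_t}\Big)\phi.$$

The function $\psi$ is positive for small $\theta>0$.

For each $s$ and $t$, run a Markov chain with matrix $K$ along the translated path from $s+t$ to $s$, starting from $z_{s+t}$. Replace $\phi(z_{s+D})$ by the transition factors of these chains, multiplied by $\psi$ evaluated at their final states. Summing over the chains attached to $s$ gives back $\phi(z_{s+D})$. The new system is therefore an extension of the old one.

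Each site now carries the same finite list of variables, and all factors are positive and involve one site or one edge. Taking this list as the new hidden state, we may assume that the hidden system is

$$\prod_sw(z_s)\prod_s\prod_{i=1}^d\Phi_i(z_s,z_{s+\mathbf e_i}),$$

where the $\mathbf e_i$ are the unit vectors.

We now define a split model of order 1, with $\mathcal U=\mathcal V=G^d$. Let $K$ have the same form as above, on the new alphabet, and put

$$\kappa(z,U,V)=\prod_iK(z,U_i)K(z,V_i),\qquad\Psi_i=(K^{-1}\otimes K^{-1})\,\Phi_i^{1/4}.$$

The factors of $\Psi$ are the $\Psi_i(U_{s,i},V_{s+\mathbf e_i,i})$, which are positive for small $\theta$. Conditions (S1) and (S2) are immediate. Condition (S3) holds because summing over the two variables of an edge gives $\Phi_i^{1/4}$.

Since $f$ is onto and $K$ is positive, we have $T_s>0$. The laws $p_{s,Y}$ do not depend on $s$, so they form a finite family of positive laws. By Lemma 2, for every large $L$ there is a code for which they belong to all the $\mathcal P_\eta$. Proposition 2 gives (ii), with $k=2L$.

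*(iv) implies (i).* For chains of order one, the link between time reversal and the Gibbs property is classical ([Künsch 1984]). In general, let $k-1\ge1$ be the order of the chain. Let $\mu$ and $\mu'$ be the laws of $k$ and of $k-1$ consecutive configurations, with layers numbered from 0.

Say that layer $j$ is *regular* for one of these measures if the following holds. For every $s$ and every $a\in F$, adding $a$ to $x_s^j$ multiplies the measure by a positive local density, and these densities are translates of each other as $s$ varies.

The measure $\mu$ is obtained from $\mu'$ by drawing the last layer according to (1). For $j\le k-2$, layer $j$ is then regular for $\mu$ if and only if it is regular for $\mu'$. Indeed, a density for $\mu'$ yields one for $\mu$ after multiplication by finitely many ratios of local kernels. A density for $\mu$ yields one for $\mu'$ after integration against finitely many local kernels.

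By reversibility, $\mu$ is also obtained by drawing layer 0 from a product of positive local kernels, given the layers $1,\dots,k-1$. These layers have law $\mu'$. Hence layer 0 is regular for $\mu$. By the argument above, layer $j+1$ is regular for $\mu$ if and only if layer $j$ is regular for $\mu'$. By induction on $j$, all layers of $\mu$ are regular.

Thus $\mu$ has full support, and the conditional law of a column given the others is positive, local and translation invariant. By the Gibbs representation theorem ([Georgii 1988], Section 2.3), $\mu$ is a Gibbs field for a stationary potential of finite radius. Taking the columns as hidden variables gives (i). □

**Remark.** In contrast with Corollary 1, the period and the radius cannot both be bounded independently of the strength of the hidden interaction.

To see this, take $d=1$, $F=\{0,1\}$ and $G=\{A,B,C\}$, with $f(A)=f(B)=0$ and $f(C)=1$. Let the hidden chain move from $C$ to $A$ and from $A$ to $B$. From $B$, it moves to $C$ with probability $\delta$, and to $A$ otherwise. To make the transitions positive, mix them with the uniform law, with weight $\delta^2$.

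Fix $k$ and $R$. Let $I$ be the parity of the number of consecutive zeros just left of site 1, and $J$ the parity of the number of consecutive zeros just right of site $R$. As $\delta\to0$, the variable $I$ becomes uniform, and $I+J+R$ is even with probability tending to 1.

In a synchronous representation of period $k$ and radius $R$, the columns $1,\dots,R$ would all vanish with probability $1-O(\delta)$. Given this event, $I$ and $J$ would be independent, since the columns form a Markov chain of order $R$. For small $\delta$, no such representation exists.

## References

[Abend et al 1965] K. Abend, T. Harley and L. Kanal (1965): Classification of binary random patterns. *IEEE Trans. Inform. Theory* 11, 538-544.

[Aharonov et al 2009] D. Aharonov, I. Arad, Z. Landau and U. Vazirani (2009): The detectability lemma and quantum gap amplification. *Proc. 41st ACM Symposium on Theory of Computing*, 417-426.

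[Al-Bashabsheh and Mao 2011] A. Al-Bashabsheh and Y. Mao (2011): Normal factor graphs and holographic transformations. *IEEE Trans. Inform. Theory* 57, 752-763.

[Anshu et al 2016] A. Anshu, I. Arad and T. Vidick (2016): Simple proof of the detectability lemma and spectral gap amplification. *Phys. Rev. B* 93, 205142. arXiv:1602.01210.

[Casse and Marckert 2015] J. Casse and J.-F. Marckert (2015): Markovianity of the invariant distribution of probabilistic cellular automata on the line. *Stochastic Process. Appl.* 125, 3458-3483.

[Casse and Marcovici 2020] J. Casse and I. Marcovici (2020): Probabilistic cellular automata with memory two: invariant laws and multidirectional reversibility. *Ann. H. Lebesgue* 3, 501-559.

[Dai Pra et al 2012] P. Dai Pra, B. Scoppola and E. Scoppola (2012): Sampling from a Gibbs measure with pair interaction by means of PCA. *J. Stat. Phys.* 149, 722-737.

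[Dawson 1975] D.A. Dawson (1975): Synchronous and asynchronous reversible Markov systems. *Canad. Math. Bull.* 17, 633-649.

[Dobrushin 1968] R.L. Dobrushin (1968): The description of a random field by means of conditional probabilities and conditions of its regularity. *Theory Probab. Appl.* 13, 197-224.

[Edwards and Sokal 1988] R.G. Edwards and A.D. Sokal (1988): Generalization of the Fortuin-Kasteleyn-Swendsen-Wang representation and Monte Carlo algorithm. *Phys. Rev. D* 38, 2009-2012.

[van Enter et al 2002] A.C.D. van Enter, R. Fernández, F. den Hollander and F. Redig (2002): Possible loss and recovery of Gibbsianness during the stochastic evolution of Gibbs measures. *Comm. Math. Phys.* 226, 101-130.

[Georgii 1988] H.-O. Georgii (1988): *Gibbs Measures and Phase Transitions.* De Gruyter.

[Goutsias 1991] J. Goutsias (1991): Unilateral approximation of Gibbs random field images. *CVGIP: Graphical Models and Image Processing* 53, 240-257.

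[Kozlov and Vasilyev 1980] O. Kozlov and N. Vasilyev (1980): Reversible Markov chains with local interaction. In *Multicomponent Random Systems*, Dekker, 451-469.

[Künsch 1984] H. Künsch (1984): Time reversal and stationary Gibbs measures. *Stochastic Process. Appl.* 17, 159-166.

[Künsch et al 1995] H. Künsch, S. Geman and A. Kehagias (1995): Hidden Markov random fields. *Ann. Appl. Probab.* 5, 577-602.

[Valiant 2008] L.G. Valiant (2008): Holographic algorithms. *SIAM J. Comput.* 37, 1565-1594.

[Wu 2006] L. Wu (2006): Poincaré and transportation inequalities for Gibbs measures under the Dobrushin uniqueness condition. *Ann. Probab.* 34, 1960-1989.

[Younes 1996] L. Younes (1996): Representation of Gibbs fields with synchronous random fields. *Markov Process. Related Fields* 2, 285-316.

[Younes 1998] L. Younes (1998): Synchronous random fields and image restoration. *IEEE Trans. Pattern Anal. Mach. Intell.* 20, 380-390.
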